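# A Cubic Law for Marginal Dimension Reduction in Bilinear Bayesian Inverse Problems with Gaussian Sources, and Its Limits for Nonlinear Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially linear inverse problem, $n$ noisy observations depend linearly on a source through an uncertain medium. Existing error bounds for dimension reduction rely on spectral decay and deteriorate as the noise decreases. We study how far they can be improved when one parameter block is integrated out before the other is reduced. Suppose that the source is Gaussian and the operator is affine in the medium. Then $O(n^3/\varepsilon)$ linear medium coordinates give expected Kullback–Leibler error at most $\varepsilon\le1$, for every medium prior, parameter dimension and noise level. For $n\ge2$ this order is optimal, even with Gaussian medium priors. Over all medium priors, the worst-case error at rank $r$ is asymptotic to $n^2(n+1)/(4r)$ as $r\to\infty$. No such bound holds for direct reduction of the joint posterior, or for the medium marginal under quadratic medium dependence. For the source marginal, we bound the growth of the required rank with the whitened signal amplitude $B$. At fixed $n$ and fixed small error, it is at most polylogarithmic for polynomial dependence of fixed degree on a Gaussian medium. For arbitrary dependence its worst case is $B^{n+o(1)}$.

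## 1. Introduction

Many inverse problems have a forward map $F(m,s)=G(m)s$, where $m$ describes a medium and $s$ a source. An example is the recovery of fault slip from surface displacements when the elastic moduli are uncertain. Zhang, Luo, O'Leary-Roseberry, Villa and Ghattas [1] developed a structure-preserving partially linear (SPPL) framework for such problems. It reduces the output, source and medium separately, and bounds the expected Kullback–Leibler (KL) error of the posterior by
$$
\tfrac12\big(\mathcal R_{\rm obs}+\mathcal R_{\rm src,aff}+\mathcal T_{\rm med,aff}+\mathcal R_{\rm surr,aff}\big).\tag{1.1}
$$
The first three terms are eigenvalue tails, and the last is the error of a trained surrogate. At fixed ranks, each tail grows like the inverse noise variance. Without spectral decay the bound can remain large until almost every coordinate is retained.

In [1, Section 6], the authors propose integrating out a Gaussian source and developing a reduction theory for the resulting medium posterior. We ask how much this can gain. The linear problem provides a benchmark: with a known medium, $n$ source coordinates reproduce the posterior exactly, whatever the spectrum and noise level. When the medium is unknown, can a rank that depends only on $n$ and the tolerance still suffice?

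For affine medium dependence the answer is yes, provided the source is integrated out first, and the required rank is cubic in $n$. This case includes linearizations of PDE models in the medium, blind deconvolution and gain calibration. For nonlinear dependence, the answer differs between the two marginals.

**Main contributions.** Throughout, the two priors are independent and the noise is additive and Gaussian.

(i) For affine $G$ and a Gaussian source, we construct a medium space from $k\ge r_y+2$ random source probes, where $r_y$ is the output rank. With the source then drawn from its exact conditional law, the bound (1.1) is replaced by $\frac12\mathcal R_{\rm obs}+r_y(r_y+1)/(4(k-r_y-1))$ (Theorem 3.2).

(ii) In the same setting we prove matching lower bounds over all linear encoders and all reduced likelihoods. They identify the rank $\Theta(n^3/\varepsilon)$ for $n\ge2$, the threshold $n^2+O(n)$ for a finite worst-case error, and the exact asymptotic constant over all medium priors (Theorem 3.4). Two examples show that joint reduction and quadratic media admit no such law (Proposition 3.6).

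(iii) For any $G$ with finite signal energy $B^2$ and a Gaussian medium, we show that $k$ random medium directions preserve the source marginal. The expected squared Hellinger error is $O(n^2\log^2(e+B)/k)$ (Theorem 4.1).

(iv) We bound the source rank needed for the source marginal. For general $G$, the exponent $n$ of the amplitude $B$ is optimal (Theorem 4.2).

**Related work.** Three lines of work are closest to ours.

First, optimal low-rank approximations are known for linear Gaussian problems [2]. Certified nonlinear reductions [1,3,4,5,6] control the error through the spectrum of a problem-dependent diagnostic matrix. We use the variational description of the optimal error from [3,4,5]. We know of no earlier bound for bilinear problems that depends only on the rank and the number of observations, or of a corresponding minimax lower bound.

Second, marginalization is an established computational device. Marginal-then-conditional sampling is developed in [7]. Reilly and Stadler [8] accelerate it by low-rank approximation in the linear block, for a forward operator that does not depend on the hyperparameters. Uncertain operators are treated by approximation-error models in [9,10] and by ensembles of media in [11]. Reeves [12] bounds the information that $Ms+\eta$ carries about a Gaussian matrix $M$ from above. Our Gaussian lower bound uses that channel, but must hold after arbitrary linear measurements of $M$ have been revealed.

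Third, our tools are classical. The upper bound rests on the fact that equivariant Gaussian predictive densities have a risk independent of the covariance [13]. Random simultaneous sources are standard in PDE inversion [14]. The parameterization in Theorem 4.1 is that of gradual deformation in geostatistics [15]. Its analysis is a Gaussian version of the random-subspace sampling argument of Raz [16] and Klartag and Regev [17]. The ensemble bound in Theorem 4.2(ii) is a soft-covering argument in the sense of [18].

## 2. Marginal Posteriors in Partially Linear Problems

We fix the model and then define the smallest error attainable at a given rank.

### 2.1. Whitened model

The data are
$$
y=G(m)s+\eta\in\mathbb R^n,\qquad \eta\sim\mathcal N(0,I_n),\tag{2.1}
$$
where $m\in\mathbb R^{d_m}$, $s\in\mathbb R^{d_s}$ and $\eta$ are independent and $G$ is measurable. The noise level is absorbed into $G$, so a bound uniform in $G$ is also uniform in the noise level. After a change of variables, a Gaussian source is $\mathcal N(\bar s,I)$ and a Gaussian medium is $\mathcal N(0,I)$. We put $\theta=(m,s)$.

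We write $\varphi$ for the standard Gaussian density, $I(\cdot\,;\cdot)$ for mutual information, $h$ for differential entropy and $H$ for discrete entropy. The squared Hellinger distance is $d_{\rm H}^2(p,\tilde p)=\int(\sqrt p-\sqrt{\tilde p})^2$. The letter $C$ denotes absolute constants.

### 2.2. Optimal reduction error

Let $x$ be one of $m$, $s$ or $\theta$. Denote its prior by $\pi_x$, its posterior by $\pi_x^y$, and its likelihood, with any other block integrated out, by $p(y\mid x)$.

**Definition 2.1 (Reduced posterior).** A reduced posterior of rank $r$ is a family of probability measures
$$
\tilde\pi_x^y(dx)=g(y,Lx)\,\pi_x(dx),
$$
where the encoder $L$ is a linear map into $\mathbb R^r$ that does not depend on $y$, and $g\ge0$ is measurable. The optimal reduction error is
$$
e_x(r)=\inf_{L,g}\ \mathbb E_y\,D_{\rm KL}(\pi_x^y\,\|\,\tilde\pi_x^y),
$$
with $y$ distributed according to (2.1).

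**Lemma 2.2 (Variational description [3,4,5]).** For fixed $L$, the infimum over $g$ equals $I(x;y\mid Lx)$. If $\tilde p(y\mid Lx)$ is a positive conditional density and $\tilde\pi_x^y\propto\tilde p(y\mid Lx)\pi_x$, then
$$
\mathbb E_y D_{\rm KL}(\pi_x^y\|\tilde\pi_x^y)\le \mathbb E_x D_{\rm KL}\big(p(\cdot\mid x)\,\|\,\tilde p(\cdot\mid Lx)\big).\tag{2.2}
$$

The proof is recalled in Appendix A.

An SPPL posterior with ranks $(r_m,r_s)$ is a reduced posterior for $\theta$, and its marginals are reduced posteriors for $m$ and $s$. Its expected KL error is therefore at least each of $e_\theta(r_m+r_s)$, $e_m(r_m)$ and $e_s(r_s)$, however its bases and network are chosen.

Conversely, a reduced medium marginal yields the joint approximation
$$
\tilde\pi_m^y(dm)\,\pi(ds\mid m,y).\tag{2.3}
$$
By the chain rule, (2.3) has the same KL error as $\tilde\pi_m^y$. For a Gaussian source the second factor is Gaussian, and sampling it requires the exact $G(m)$ once per retained sample. This factor depends on all of $m$, so (2.3) is generally not a low-rank reduced posterior for $\theta$.

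## 3. Reduction Theory for Affine Medium Dependence

We construct a reduced medium marginal, show that its error is optimal in the worst case, and examine the hypotheses.

**Assumption 3.1.** The map $m\mapsto G(m)$ is affine and $s\sim\mathcal N(\bar s,I)$. The medium prior is arbitrary.

### 3.1. Medium coordinates from source probes

Given $m$, the data are Gaussian with covariance $I+G(m)G(m)^T$. This covariance is quadratic in $m$, but a simulated datum $G(m)z+\eta$ is affine in $m$. We retain enough simulated data to estimate the covariance.

Let $\Phi\in\mathbb R^{n\times r_y}$ have orthonormal columns, and let $y_\perp$ denote the coordinates of $y$ in the orthogonal complement. Put
$$
G_\Phi=\Phi^TG,\qquad \mathcal R_{\rm obs}=\mathbb E\|(I-\Phi\Phi^T)G(m)s\|^2 .
$$
The choice $\Phi=I$ gives $\mathcal R_{\rm obs}=0$. For $j=1,\dots,k$, draw independent probes $z_j\sim\mathcal N(0,I_{d_s})$ and $\eta_j\sim\mathcal N(0,I_{r_y})$, and keep them fixed. Define
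$$
\widehat\Sigma(m)=\frac1{k-r_y-1}\sum_{j=1}^k\big(G_\Phi(m)z_j+\eta_j\big)\big(G_\Phi(m)z_j+\eta_j\big)^T
$$
and
$$
\tilde p(y\mid m)=\mathcal N\big(\Phi^Ty;\,G_\Phi(m)\bar s,\,\widehat\Sigma(m)\big)\,\varphi(y_\perp).\tag{3.1}
$$
With $z_0=\bar s$, this likelihood depends on $m$ only through the linear map
$$
Lm=\big((G_\Phi(m)-G_\Phi(0))z_j\big)_{j=0}^k\in\mathbb R^{r_y(k+1)}.
$$

**Theorem 3.2 (Probe bound).** Under Assumption 3.1, let $k\ge r_y+2$. The posterior defined by (3.1) has rank at most $r_y(k+1)$ and satisfies
$$
\mathbb E_{\rm probes}\,\mathbb E_y\,D_{\rm KL}(\pi_m^y\|\tilde\pi_m^y)\le\frac12\mathcal R_{\rm obs}+\frac{r_y(r_y+1)}{4(k-r_y-1)}.
$$
The same bound holds for the joint approximation (2.3).

The proof is in Appendix B.

Given $\Phi$, the construction needs no eigenproblem, medium samples or training. Suppose that $G$ is the linearization of a PDE model at a reference medium. Then the adjoint formulas of [1, Section 4.4] produce $L$ from one factorization, $k+1$ forward solves and $r_y$ adjoint solves. The guarantee applies to the linearized model.

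### 3.2. Matching lower bounds

**Definition 3.3 (Worst-case error).** Let $\mathcal E(n,r)$ be the supremum of $e_m(r)$ over all problems with $n$ observations that satisfy Assumption 3.1, in all finite dimensions $d_m,d_s$. Let $\mathcal E_{\rm G}(n,r)$ be the supremum when both priors are standard Gaussian.

In this definition the encoder may be optimized separately for each problem.

**Theorem 3.4 (Cubic law).**

(i) If $r\ge n(n+3)$, then
$$
\frac{n(n-1)}{16\lceil r/n\rceil}\le\mathcal E_{\rm G}(n,r)\le\mathcal E(n,r)\le\frac{n(n+1)}{4(\lfloor r/n\rfloor-n-2)}.
$$

(ii) If $r<n(n-1)$, then $\mathcal E_{\rm G}(n,r)=\infty$.

(iii) For every $n\ge1$,
$$
\lim_{r\to\infty}r\,\mathcal E(n,r)=\frac{n^2(n+1)}4 .
$$

In particular, for $n\ge2$ and $0<\varepsilon\le1$, the least rank at which either worst-case error is at most $\varepsilon$ is $\Theta(n^3/\varepsilon)$, with absolute constants.

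The proofs are in Appendices C and D.

A covariance matrix has $n(n+1)/2$ parameters, so estimating it to KL accuracy $\varepsilon$ takes about $n(n+1)/(4\varepsilon)$ samples. Each sample costs $n$ coordinates. Part (iii) says that no choice of linear coordinates improves even the leading constant of this count for all medium priors.

When the medium is Gaussian, the two blocks can be exchanged.

**Corollary 3.5 (Source marginal).** Theorem 3.4 also holds for $e_s(r)$ over problems with affine $G$, a Gaussian medium and an arbitrary source prior.

### 3.3. Joint reduction and quadratic media

**Proposition 3.6 (Two obstructions).** Let $n=1$, $r\ge1$ and $K>0$.

(i) There is a bilinear problem with standard Gaussian priors for which $e_\theta(r)>K$.

(ii) There is a problem with quadratic $G$, a standard Gaussian medium and a scalar Gaussian source of nonzero mean for which $e_m(r)>K$.

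The corollary and the proposition are proved in Appendix C.

Part (i) applies to SPPL and to encoders that mix the two blocks. On the same problem, (2.3) has error $O(1/r)$. The gain from marginalization is therefore unbounded, even with one observation.

## 4. Source Marginals for Nonlinear Media

Proposition 3.6(ii) rules out a cubic law for the medium marginal of general nonlinear problems. The source marginal, which is often the quantity of interest, behaves better. In this section the source prior is arbitrary, and we assume
$$
\mathbb E\|G(m)s\|^2\le B^2<\infty,\qquad \Lambda:=n\big(1+\log(1+B^2/n)\big).\tag{4.1}
$$

### 4.1. Random medium subspaces

Let $m\sim\mathcal N(0,I)$. Let the columns of $Z\in\mathbb R^{d_m\times k}$ be independent prior draws, and let $\xi$ be uniform on the unit sphere of $\mathbb R^k$. For fixed $Z$, consider the model
$$
y=G(Z\xi)s+\eta,\qquad p_Z(y\mid s)=\mathbb E_\xi\,\varphi\big(y-G(Z\xi)s\big).\tag{4.2}
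$$
It is linear in the source and has $k$ medium inputs. Denote its source posterior by $\pi_{s,Z}^y$.

**Theorem 4.1 (Random medium subspaces).** For a Gaussian medium and any measurable $G$ satisfying (4.1),
$$
\mathbb E_Z\,\mathbb E_y\,d_{\rm H}^2\big(\pi_s^y,\pi_{s,Z}^y\big)\le \frac{C\Lambda^2}{k},
$$
where $y$ follows the original model (2.1).

The proof is in Appendix E.

The number of medium inputs thus grows at most like $\log^2B$, without smoothness or spectral decay. The model (4.2) approximates the source marginal only, and it is not intended for recovering the medium.

### 4.2. Source rank as a function of amplitude

**Theorem 4.2 (Source rank).** There is an absolute constant $C_0$ such that the following holds under (4.1), with $0<\varepsilon\le1$ and $A=C_0\Lambda\varepsilon^{-1}\log(e/\varepsilon)$.

(i) If the medium is Gaussian and $G$ is a polynomial of degree at most $q$, then $e_s(r)\le\varepsilon$ for $r\ge n(\Lambda^2A)^q$.

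(ii) For any medium prior and any measurable $G$, $e_s(r)\le\varepsilon$ for $r\ge n(1+B^2/n)^{n/2}A^{8n}$.

(iii) For each $n$ there is $c_n>0$ such that, for all sufficiently large $B$, some problem satisfying (4.1) has $e_s(r)>1/10$ for every $r\le c_nB^n$. Its priors are standard Gaussian, and $G$ is smooth and bounded.

The proof is in Appendix F.

Part (i) covers the quadratic benchmarks of [1], including their Gaussian-mixture sources. Part (iii) also shows that Theorem 3.4 fails for arbitrary source priors: regard the random matrix $G(m)$ as the source and the vector $s$ as the medium.

**Table 1.** Worst-case rank for expected KL error $\varepsilon\le1/10$ and $n\ge2$. In the last two rows $n$, $q$ and $\varepsilon$ are fixed and $B\to\infty$.

| Reduced posterior | Dependence on $m$ | Gaussian priors | Rank |
|---|---|---|---|
| Joint | affine | both | no bound in terms of $n,\varepsilon$ |
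| Medium | affine | source | $\Theta(n^3/\varepsilon)$ |
| Medium | quadratic | both | no bound in terms of $n,\varepsilon$ |
| Source | affine | medium | $\Theta(n^3/\varepsilon)$ |
| Source | degree $q$ | medium | $O((\log B)^{3q})$ |
| Source | arbitrary | none required | $B^{n+o(1)}$ |

## 5. Conclusion

For affine medium dependence, integrating out a Gaussian source removes the source and medium spectra from the error bound. The resulting rank $\Theta(n^3/\varepsilon)$ cannot be improved in the worst case, and random source probes attain it. For nonlinear media, the source marginal still admits bounds that are independent of the parameter dimensions, but in general its rank must grow with the signal amplitude.

These are worst-case results for linear encoders chosen before the data are observed. When the spectra decay quickly, the criteria of [1] can give much smaller ranks. Two questions remain open. One is the exact asymptotic constant for Gaussian medium priors. The other is whether the logarithmic dependence on $B$ in Theorem 4.2(i) can be removed for $q\ge2$.

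## Appendix A. Auxiliary information inequalities

*Proof of Lemma 2.2.* Under a reduced posterior, the law of $x$ given $Lx$ is the prior conditional law. The chain rule therefore gives
$$
\mathbb E_yD_{\rm KL}(\pi_x^y\|\tilde\pi_x^y)=I(x;y\mid Lx)+\mathbb E_yD_{\rm KL}(L_\#\pi_x^y\,\|\,L_\#\tilde\pi_x^y).
$$
The last term vanishes for $g=p(y\mid Lx)/p(y)$. The right side of (2.2) is the divergence between the exact and approximate joint laws of $(x,y)$. By the chain rule it equals the left side plus the divergence between the laws of $y$. ∎

We use the entropy form of the geometric Brascamp–Lieb inequality [19,20]. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. If finitely many orthogonal projectors $P_i$ and weights $c_i>0$ satisfy $\sum_ic_iP_i=I$, then every probability measure $\nu$ satisfies
$$
\sum_ic_iD_{\rm KL}\big((P_i)_\#\nu\,\|\,(P_i)_\#\gamma\big)\le D_{\rm KL}(\nu\|\gamma).\tag{A.1}
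$$

**Lemma A.1 (Symmetry bound).** Let $x\sim\mathcal N(0,I_N)$ and $I(x;y)<\infty$. Let $\mathcal K\subset O(N)$ be a compact group with the following properties.

(a) For each $Q\in\mathcal K$ there is an orthogonal map $\tau_Q$ such that $(Qx,\tau_Qy)$ has the law of $(x,y)$.

(b) For every symmetric $P$, the Haar average of $Q^TPQ$ is $(\operatorname{tr}P/N)I$.

Then every linear map $L$ of rank at most $r$ satisfies
$$
I(x;y\mid Lx)\ge(1-r/N)\,I(x;y).
$$

*Proof.* Let $P$ be the orthogonal projector onto the row space of $L$, with rank $r'\le r$. We may assume $r'>0$. By (a), $I(Q^TPQx;y)=I(Px;y)$ for all $Q\in\mathcal K$. By (b) and Carathéodory's theorem, $(r'/N)I=\sum_iw_iQ_i^TPQ_i$ for a finite convex combination.

Apply (A.1) with $P_i=Q_i^TPQ_i$ and $c_i=w_iN/r'$ to the law of $x$ given $y$. Averaging over $y$ gives $(N/r')I(Px;y)\le I(x;y)$. Finally, $I(x;y\mid Lx)=I(x;y)-I(Px;y)$. ∎

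We also use two Wishart identities [21]. If $W$ is a sum of $k$ independent outer products of standard Gaussian vectors in $\mathbb R^\ell$, then
$$
\mathbb E\log\det W=\sum_{i=1}^\ell\Big[\log2+\psi\Big(\frac{k-i+1}2\Big)\Big]\quad(k\ge\ell),\qquad
\mathbb EW^{-1}=\frac{I}{k-\ell-1}\quad(k\ge\ell+2).\tag{A.2}
$$
The digamma function $\psi$ satisfies $\psi(u+1)\le\log u+1/(2u)$ and $\psi'(u)\ge1/u$ for $u>0$.

## Appendix B. Proof of the probe bound

*Proof of Theorem 3.2.* Put $\ell=r_y$, $a=k-\ell-1$ and $\Sigma(m)=I+G_\Phi(m)G_\Phi(m)^T$. Fix $m$. The vectors $G_\Phi(m)z_j+\eta_j$ are independent with law $\mathcal N(0,\Sigma)$. Hence $\widehat\Sigma=\Sigma^{1/2}W\Sigma^{1/2}/a$, where $W$ has the law in (A.2) for every $m$. By Fubini's theorem, almost every probe set makes $\widehat\Sigma(m)$ positive definite for prior-almost every $m$.

Given $m$, the vector $\Phi^Ty$ has law $\mathcal N(G_\Phi(m)\bar s,\Sigma)$. Its divergence from the first factor of (3.1) is
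$$
\tfrac12\big[a\operatorname{tr}W^{-1}-\ell+\log\det W-\ell\log a\big].
$$
The first two terms cancel in expectation. Since $k-i-1=a+\ell-i$, the remaining expectation is at most
$$
\frac12\sum_{i=1}^\ell\Big[\log\frac{a+\ell-i}{a}+\frac1{a+\ell-i}\Big]\le\frac12\sum_{i=1}^\ell\frac{\ell-i+1}{a}=\frac{\ell(\ell+1)}{4a}.
$$

Given $(m,\Phi^Ty)$, the law of $y_\perp$ is a mixture over $s$ of the laws $\mathcal N((G(m)s)_\perp,I)$. By convexity, its expected divergence from $\varphi$ is at most $\frac12\mathcal R_{\rm obs}$. Add the two contributions by the chain rule and apply (2.2). The statement about (2.3) follows from the chain rule as well. ∎

## Appendix C. Proofs of the lower bounds for Gaussian priors

*Proof of Theorem 3.4(i) and (ii).* The upper bound is Theorem 3.2 with $\Phi=I$ and $k=\lfloor r/n\rfloor-1$, because some probe set does at least as well as the average.

For the lower bounds, let the medium be an $n\times d$ standard Gaussian matrix $M$. Let $s\sim\mathcal N(0,I_d)$ and
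$$
y=cMs+\eta,\qquad c>0.
$$
The maps $M\mapsto UMV^T$, with $U\in O(n)$ and $V\in O(d)$, satisfy condition (a) of Lemma A.1 with $\tau=U$. Averaging over them sends $A_1\otimes A_2$ to $(\operatorname{tr}A_1\operatorname{tr}A_2/(nd))I$, which gives (b) by linearity. Thus
$$
e_m(r)\ge\Big(1-\frac r{nd}\Big)I(M;y).\tag{C.1}
$$
The data are Gaussian given either block, so
$$
I(M;y)\ge h(y\mid s)-h(y\mid M)=\frac n2\mathbb E\log(1+c^2\|s\|^2)-\frac12\mathbb E\log\det(I+c^2MM^T).\tag{C.2}
$$

For (i), take $d=2\lceil r/n\rceil\ge n$. The factor in (C.1) is then at least $1/2$. Subtract $n\log c$ from both terms in (C.2) and let $c\to\infty$. By monotone convergence and (A.2), the right side tends to
$$
\frac12\sum_{j=0}^{n-1}\Big[\psi\Big(\frac d2\Big)-\psi\Big(\frac{d-j}2\Big)\Big]\ge\frac12\sum_{j=0}^{n-1}\frac jd=\frac{n(n-1)}{4d}.
$$
This proves (i).

For (ii), take $d=n-1$, so that the factor in (C.1) is positive. As $c\to\infty$, the first term in (C.2) is $n\log c+O(1)$. The subtracted term is $(n-1)\log c+O(1)$, because $\det(I_n+c^2MM^T)=\det(I_{n-1}+c^2M^TM)$. Hence $e_m(r)\to\infty$.

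It remains to deduce the order $n^3/\varepsilon$. Sufficiency follows from (i). Conversely, suppose $\mathcal E_{\rm G}(n,r)\le\varepsilon$ with $n\ge2$, and put $r'=\max\{r,n(n+3)\}$. The error is nonincreasing in the rank and $\lceil r'/n\rceil\le2r'/n$, so (i) gives $r'\ge n^3/(64\varepsilon)$. By (ii), $r\ge n(n-1)\ge n(n+3)/5$, and therefore $r\ge r'/5$. ∎

*Proof of Corollary 3.5.* Write $G(m)s=G(0)s+J(s)m$ with $J$ linear. Given $s$, the data have law $\mathcal N(G(0)s,\,I+J(s)J(s)^T)$. Appendix B applies with the linear coordinates $G(0)s,J(s)z_1,\dots,J(s)z_k$, where $z_j\sim\mathcal N(0,I_{d_m})$. The lower-bound examples above and in Appendix D are bilinear, so the names of their blocks can be exchanged. ∎

*Proof of Proposition 3.6.* On $\mathbb R^r\times\mathbb R^r=\mathbb R^2\otimes\mathbb R^r$, let $\mathcal K$ consist of the maps $S\otimes V$, where $S$ is a signed $2\times2$ permutation matrix and $V\in O(r)$. Averaging over each factor separately gives condition (b) of Lemma A.1. Each map preserves the inner product of the two components up to sign. In both examples below, condition (a) therefore holds with $\tau=\pm1$, and $N=2r$.

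For (i), take $y=c\langle m,s\rangle+\eta$ with standard Gaussian $m,s\in\mathbb R^r$. Then
$$
e_\theta(r)\ge\tfrac12I(\theta;y)\ge\tfrac12I(s;y\mid m)=\tfrac14\mathbb E\log(1+c^2\|m\|^2),
$$
which is unbounded in $c$.

For (ii), take $m=(m',m'')\in\mathbb R^{2r}$, $G(m)=\langle m',m''\rangle$ and $s\sim\mathcal N(\bar s,1)$. Then
$$
2e_m(r)\ge I(m;y)\ge h(y\mid s,m',\eta)-h(y\mid m)=\frac12\mathbb E\log\frac{s^2\|m'\|^2}{1+G(m)^2},
$$
which tends to infinity with $\bar s$. ∎

## Appendix D. Proof of the exact asymptotic constant

*Proof of Theorem 3.4(iii).* The upper limit follows from part (i). For the lower limit, we construct a medium prior under which reduction amounts to covariance estimation.

Equip the symmetric $n\times n$ matrices with the Frobenius inner product, and let $D=n(n+1)/2$. Fix a sufficiently small $\delta\in(0,1/10)$. Let $\Sigma$ have a smooth density $\rho$ supported in $\{\|\Sigma-I\|_F\le\delta\}$, with $J_\delta=\int\|\nabla\rho\|^2/\rho<\infty$. The normalized square of a smooth bump function has these properties.

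Independently, let $V$ consist of the first $n$ rows of a Haar matrix in $O(d)$. Take
$$
M=\Sigma^{1/2}V,\qquad y=cMs+\eta,\qquad s\sim\mathcal N(0,I_d),\qquad \frac{c^2}{1+c^2}=1-\delta .
$$
Since $MM^T=\Sigma$, the law of $y/\sqrt{1+c^2}$ given $M$ is $\mathcal N(0,S)$, where $S=I+(1-\delta)(\Sigma-I)$.

*Step 1: information dominates the estimation error.* Let $S$ be any random symmetric matrix with $\|S-I\|_F\le\delta$, and let $u\mid S\sim\mathcal N(0,S)$. We claim that
$$
I(S;u)\ge\tfrac14(1-C\delta)\,\mathbb E\|S-\mathbb ES\|_F^2.\tag{D.1}
$$
Put $\bar S=\mathbb ES$ and $\Delta=\bar S^{-1/2}(S-\bar S)\bar S^{-1/2}$. Then $\mathbb E\Delta=0$ and $\|\Delta\|_F\le3\delta$. If $p_u$ is the law of $u$, then
$$
I(S;u)=\mathbb E D_{\rm KL}\big(\mathcal N(0,S)\|\mathcal N(0,\bar S)\big)-D_{\rm KL}\big(p_u\|\mathcal N(0,\bar S)\big).
$$
The first term is
$$
\tfrac12\mathbb E[\operatorname{tr}\Delta-\log\det(I+\Delta)]\ge\tfrac14(1-C\delta)\mathbb E\|\Delta\|_F^2 .
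$$
The second is at most the $\chi^2$-divergence. Gaussian integration shows that this equals $\mathbb E\det(I-\Delta\Delta')^{-1/2}-1$, where $\Delta'$ is an independent copy of $\Delta$. Moreover,
$$
\det(I-\Delta\Delta')^{-1/2}=1+\tfrac12\operatorname{tr}(\Delta\Delta')+O\big(\|\Delta\|_F^2\|\Delta'\|_F^2\big).
$$
The trace has mean zero, so the second term is at most $C\delta^2\,\mathbb E\|\Delta\|_F^2$. Together with $\|\Delta\|_F\ge\|S-\bar S\|_F/(1+\delta)$, this proves (D.1).

Applying (D.1) conditionally on $LM$ gives, for every encoder $L$,
$$
I(M;y\mid LM)\ge\tfrac14(1-C\delta)\,\mathbb E\big\|\Sigma-\mathbb E[\Sigma\mid LM]\big\|_F^2.\tag{D.2}
$$

*Step 2: reduction to Gaussian measurements.* We may write $LM=(\langle X_j,M\rangle)_{j\le r'}$ with $r'\le r$ and orthonormal matrices $X_j$. Their rows span a space of dimension at most $b=nr$. The law of $(\Sigma,M)$ is invariant under right rotations of $M$. For $d\ge b$ we may therefore assume that all $X_j$ are supported in the first $b$ columns.

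For fixed $n$ and $b$, the first $b$ columns of $\sqrt d\,V$ converge in total variation to an $n\times b$ standard Gaussian matrix $W$ as $d\to\infty$ [22]. Conditional means of $\Sigma$ lie in the ball of radius $\delta$ about $I$, where the squared loss is bounded. Hence the mean squared error in (D.2) differs by $o(1)$, uniformly in $L$, from the optimal error for estimating $\Sigma$ from
$$
w=\big(\langle X_j,\Sigma^{1/2}W\rangle\big)_{j\le r'}.
$$

*Step 3: Fisher information.* Let $X:\mathbb R^{r'}\to\mathbb R^n\otimes\mathbb R^b$ be the isometry with columns $X_j$, and put $\Gamma(E)=X^T(E\otimes I)X$. Then $w\mid\Sigma\sim\mathcal N(0,\Gamma(\Sigma))$ and $\Gamma(\Sigma)\succeq(1-\delta)I$. The Fisher information in a symmetric direction $E$ is
$$
\tfrac12\operatorname{tr}\big[(\Gamma(\Sigma)^{-1}\Gamma(E))^2\big]\le\frac{\|\Gamma(E)\|_F^2}{2(1-\delta)^2}\le\frac{\|(E\otimes I)X\|_F^2}{2(1-\delta)^2}=\frac{\operatorname{tr}\Gamma(E^2)}{2(1-\delta)^2}.
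$$
The matrices $e_ie_i^T$ and $(e_ie_j^T+e_je_i^T)/\sqrt2$, $i<j$, form an orthonormal basis whose squares sum to $\frac{n+1}2I$. The trace of the Fisher information matrix $\mathcal I(\Sigma)$ is therefore at most $r(n+1)/(4(1-\delta)^2)$.

The multivariate van Trees inequality [23] states that every estimator has mean squared error at least $D^2/(\mathbb E\operatorname{tr}\mathcal I(\Sigma)+J_\delta)$. Letting $d\to\infty$ at fixed $r$, we obtain
$$
\mathcal E(n,r)\ge\frac{(1-C\delta)D^2}{r(n+1)(1-\delta)^{-2}+4J_\delta}.
$$
Multiply by $r$, let $r\to\infty$, and then let $\delta\to0$. The limit is $D^2/(n+1)=n^2(n+1)/4$. ∎

## Appendix E. Proof of the random-subspace bound

Define
$$
t=1-\log\big((2\pi)^{n/2}p(y\mid s)\big),\qquad t_0=1-\log\big((2\pi)^{n/2}p(y)\big).
$$
Both densities are positive and bounded by $(2\pi)^{-n/2}$, so $t,t_0\ge1$.

**Lemma E.1 (Tail bound).** Under (4.1), for $v\ge0$,
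$$
\mathbb P(t>1+\Lambda/2+v)\le2e^{-v/(2n)},
$$
and the same holds for $t_0$. In particular, $\mathbb Et^j+\mathbb Et_0^j\le C\Lambda^j$ for $1\le j\le4$.

*Proof.* Put $R^2=(n+B^2)e^{v/n}$. Markov's inequality gives $\mathbb P(\|y\|>R)\le e^{-v/n}$. The ball of radius $R$ has volume at most
$$
(2\pi eR^2/n)^{n/2}=(2\pi)^{n/2}e^{\Lambda/2+v/2}.
$$
On the event in question, the relevant density is below $(2\pi)^{-n/2}e^{-\Lambda/2-v}$. The part of the event inside the ball therefore has probability at most $e^{-v/2}$. The moment bounds follow because $\Lambda\ge n\ge1$. ∎

**Lemma E.2 (Variance on a random sphere).** For a Gaussian medium and fixed $(s,y)$, the ratio $X=p_Z(y\mid s)/p(y\mid s)$ satisfies
$$
\mathbb E_ZX=1,\qquad \min\{1,\operatorname{Var}_ZX\}\le Ct^2/k .
$$

*Proof.* Put $f(m)=\varphi(y-G(m)s)/p(y\mid s)$. Then $0\le f\le e^t$, $\mathbb Ef=1$ and $X=\mathbb E_\xi f(Z\xi)$. For each unit vector $\xi$, the vector $Z\xi$ is standard Gaussian, so $\mathbb E_ZX=1$. For the second claim we may assume $t^2\le k$.

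Let $w_j$ be the squared norm of the degree-$j$ Hermite component of $f$. Let $\varrho=\langle\xi,\xi'\rangle$, where $\xi'$ is an independent copy of $\xi$. Given $(\xi,\xi')$, the vectors $Z\xi$ and $Z\xi'$ are standard Gaussian with correlation $\varrho$. Since $w_0=1$ and $\mathbb E\varrho=0$,
$$
\operatorname{Var}_ZX=\sum_{j\ge2}w_j\mathbb E\varrho^j\le\mathbb E\,w(|\varrho|),\qquad w(\sigma):=\sum_{j\ge2}w_j\sigma^j .
$$

Gaussian hypercontractivity [24] states that $\sum_jw_j\sigma^j\le\|f\|_{1+\sigma}^2$ for $0\le\sigma\le1$. Since $\mathbb Ef^{1+\sigma}\le e^{t\sigma}$, it gives $w(\sigma)\le e^{2t\sigma}$. The function $w(\sigma)/\sigma^2$ is nondecreasing, so $w(\sigma)\le e^2t^2\sigma^2$ for $\sigma\le1/t$. Combining the ranges $\sigma\le1/t$ and $\sigma>1/t$ yields
$$
w(\sigma)\le t^2\sigma^2e^{2+2t\sigma},\qquad0\le\sigma\le1 .
$$

The variable $\varrho$ is symmetric, with
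$$
\mathbb E\varrho^{2j}=\frac{(2j-1)!!}{k(k+2)\cdots(k+2j-2)}\le\frac{(2j-1)!!}{k^j}.
$$
Hence $\mathbb E\varrho^4\le3/k^2$ and $\mathbb Ee^{4t|\varrho|}\le2e^{8t^2/k}\le2e^8$. The Cauchy–Schwarz inequality gives $\operatorname{Var}_ZX\le\sqrt6\,e^6t^2/k$. ∎

*Proof of Theorem 4.1.* The squared Hellinger distance between the exact and approximate joint laws of $(s,y)$ is $\mathbb E_{s,y}(\sqrt X-1)^2$. For fixed $(s,y)$, we have $\mathbb E_Z(\sqrt X-1)^2\le\min\{2,\operatorname{Var}_ZX\}$. By Lemmas E.1 and E.2, the expected squared joint distance is at most $C\Lambda^2/k$.

Take densities in $s$ with respect to $\pi_s$. Then
$$
\sqrt{p(y)}\Big(\sqrt{p(s\mid y)}-\sqrt{p_Z(s\mid y)}\Big)=\Big(\sqrt{p(s,y)}-\sqrt{p_Z(s,y)}\Big)+\Big(\sqrt{p_Z(y)}-\sqrt{p(y)}\Big)\sqrt{p_Z(s\mid y)}.
$$
The $L^2$ norm of each term on the right is at most the joint Hellinger distance. Thus $\mathbb E_yd_{\rm H}^2(\pi_s^y,\pi_{s,Z}^y)$ is at most four times the squared joint distance. ∎

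## Appendix F. Proof of the source-rank bounds

We first convert variance bounds into KL bounds by adding a small defensive component.

**Lemma F.1 (Unbiased reduced likelihoods).** Let $\hat p(y\mid s)$ be a random conditional density, drawn independently of $(s,y)$, whose realizations depend on $s$ through at most $r$ linear coordinates. Suppose that $X=\hat p(y\mid s)/p(y\mid s)$ has mean one for each $(s,y)$. Then, for $0<\varepsilon\le1$ and $\lambda=t_0+\log(4/\varepsilon)$,
$$
e_s(r)\le\varepsilon/2+4\,\mathbb E_{s,y}\big[\lambda\min\{1,\operatorname{Var}X\}\big].\tag{F.1}
$$

*Proof.* Put $\delta=\varepsilon/4$ and $\tilde p(y\mid s)=(1-\delta)\hat p(y\mid s)+\delta p(y)$. Since $p(y)/p(y\mid s)\ge e^{-t_0}$,
$$
\log\frac{p(y\mid s)}{\tilde p(y\mid s)}\le-\log\big((1-\delta)X+e^{-\lambda}\big)\le\min\big\{\lambda,\ 2\delta+(1-X)+4\lambda(1-X)^2\big\}.
$$
For $X<1/2$, the second entry of the minimum exceeds $\lambda$. For $X\ge1/2$, it is an upper bound because $-\log(1-\delta)\le2\delta$, $-\log X\le(1-X)+2(1-X)^2$ and $\lambda\ge1$.

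Average first over $\hat p$ and then over $(s,y)$. Some realization does at least as well as the average, and (2.2) completes the proof. ∎

*Proof of Theorem 4.2(i).* Take $\hat p=p_Z$. The polynomial $\xi\mapsto G(Z\xi)s$ has at most $n\binom{k+q}q\le n(k+1)^q$ coefficients, each linear in $s$. They determine $p_Z(\cdot\mid s)$. By Lemmas E.1 and E.2, the last term of (F.1) is at most
$$
C\,\mathbb E[\lambda t^2]/k\le C\Lambda^3\log(e/\varepsilon)/k .
$$
If $C_0$ is large enough, this is at most $\varepsilon/2$ for some $k$ with $k+1\le\Lambda^2A$. ∎

*Proof of Theorem 4.2(ii).* Draw independent prior media $m_1,\dots,m_k$ and put
$$
\hat p(y\mid s)=\frac1k\sum_{j=1}^k\varphi\big(y-G(m_j)s\big).
$$
This likelihood uses $nk$ linear coordinates, and $\operatorname{Var}X\le e^t/k$. Take $k=\lceil e^{1+\Lambda/2+2v}\rceil$ with $v\ge0$. By Lemma E.1,
$$
\mathbb E\min\{1,\operatorname{Var}X\}^2\le e^{-2v}+2e^{-v/(2n)}\le3e^{-v/(2n)}.
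$$
By Cauchy–Schwarz, the last term of (F.1) is at most $C\Lambda\log(e/\varepsilon)e^{-v/(4n)}$. It is at most $\varepsilon/2$ when $e^{v/(4n)}$ is a sufficiently large absolute multiple of $\Lambda\varepsilon^{-1}\log(e/\varepsilon)$. Since $e^{\Lambda/2}=e^{n/2}(1+B^2/n)^{n/2}$, we then have $k\le(1+B^2/n)^{n/2}A^{8n}$ for large enough $C_0$. ∎

*Proof of Theorem 4.2(iii).* In the example, the data reveal which of many source coordinates has been observed. Let $\mathcal J=\{1,\dots,N\}^n\subset\mathbb Z^n$. Let the medium be a scalar standard Gaussian. Partition its range into $N^n$ intervals of equal probability, and let $J=J(m)\in\mathcal J$ be the label of the interval containing $m$. Take a standard Gaussian source $s=(s_0,s')$, with $s'=(s_j)_{j\in\mathcal J}$, and define
$$
G(m)s=a\,s_0J+s_Je_1 .
$$
Then $\|G(m)\|_F^2\le a^2nN^2+1$.

Let $L$ have rank at most $r\le N^n/2$. The pair $(s_0,Ls)$ carries the same information as $U=(s_0,Ps')$, for an orthogonal projector $P$ of rank at most $r$. By the chain rule and the independence of $J$ and $s$,
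$$
I(s;y\mid Ls)\ge I(s;y\mid U)\ge I(s;y\mid J,U)-H(J\mid y,s_0).
$$
Given $U$, the variable $s_j$ has variance $1-P_{jj}$. Therefore
$$
I(s;y\mid J,U)=\tfrac12\mathbb E\log(2-P_{JJ})\ge\frac{\log2}2\Big(1-\frac r{N^n}\Big)\ge\frac{\log2}4>0.17 .
$$

Coordinatewise rounding of $y/(as_0)$ gives $J+E$, where $E$ is the rounding of $(s_Je_1+\eta)/(as_0)$. Hence $H(J\mid y,s_0)\le\sum_{i=1}^nH(E_i)$. Each $E_i$ is a rounded centered Cauchy variable of scale at most $\sqrt2/a$, whose law does not depend on $N$. Thus $\mathbb P(E_i=j)\le C/(aj^2)$ for $j\ne0$, and $H(E_i)\to0$ as $a\to\infty$. Fix $a=a_n$ so that the sum of these entropies is at most $0.05$. Then $I(s;y\mid Ls)>0.12$.

To make $G$ smooth, replace its jumps by smooth convex interpolations on a set $T$ of probability $\zeta$ that removes equal mass from each interval. The bound on $\|G\|_F$ is preserved. Given $m\notin T$, the label is still uniform and the preceding estimate applies. The indicator of $T$ is independent of $s$, so for every admissible $L$,
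$$
I(s;y\mid Ls)\ge I(s;y\mid Ls,\mathbf 1_T)-H(\mathbf 1_T)\ge0.12(1-\zeta)-H(\mathbf 1_T).
$$
The right side exceeds $1/10$ for small $\zeta$.

Finally, take $N=\lfloor\sqrt{(B^2-1)/n}\,/a_n\rfloor$. Then (4.1) holds, and $N^n/2\ge c_nB^n$ for all sufficiently large $B$. ∎
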